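# An Almost Everywhere Convergent Memoryless Newton-Type Method for Nonlinear Complementarity Problems under a Boundary Condition

Claude

*Autonomous unpublished manuscript*

Without monotonicity, descent methods for the nonlinear complementarity problem can stop at points that are not solutions. Homotopy methods avoid this by remembering where they started. We give an explicit iteration that uses only the current point and the value and Jacobian of the function there. Suppose that the Jacobian is Lipschitz, that a Karamardian-type boundary condition holds on a box, and that the fixed step size is small enough. Then, from almost every starting point in the box, every accumulation point is a solution. No monotonicity, regularity, or nondegeneracy is assumed. For semialgebraic or analytic data, the whole sequence converges. The same construction gives an autonomous flow that converges to a Nash equilibrium from almost every starting point in every finite game. In dimension at least three, we also prove that no locally Lipschitz autonomous flow on the box based on finitely many derivatives converges from every starting point for all such problems.

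## 1. Introduction

Given $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Many Newton-type methods rewrite (1) as a system $\Phi(x)=0$ by means of the Fischer–Burmeister function [2] and then decrease $\frac12\|\Phi\|^2$. They find stationary points of this merit function. Such points solve (1) if $F$ is monotone or satisfies a suitable regularity condition [3].

Su, Lu, and Liu [1] set out to remove monotonicity. They combine a filter with a decomposition of $\Phi$ into smooth and nonsmooth parts. Their theorem states that every accumulation point is a solution when $F$ has a locally Lipschitz Jacobian and the iterates are bounded. Its proof, however, uses the regularity condition of [1, Definition 5], which excludes stationary points that are not solutions. That condition can fail for a cubic polynomial (Example 15). We ask whether some rule that looks only at the current point can reach their conclusion without it.

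This question has a long history in equation solving and price adjustment. The global Newton flow of Branin [4] and Smale [5] reaches a solution from almost every *boundary* point under a boundary condition, which Varian [6] relaxed. It can fail from interior points [7]. Homotopy methods [8, 9] and the processes of Kamiya [10] and Herings [11] allow general starting points, but the starting point then enters the law of motion. Saari and Simon [12] showed that effective mechanisms need extensive derivative information. Saari [13] proved a negative result for discrete iterations that must serve all economies at once. Shub and Smale [14] constructed memoryless, generally convergent iterations for complex polynomial systems. For games, there are obstructions to uncoupled convergence [15] and topological obstructions to global stability [16, 17].

We construct a map $H$, given pointwise by $x$ and $F(x)$, whose zeros are the solutions in a box with center $c$. Our search direction is

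$$V(x)=-\operatorname{adj}(DH(x))\,H(x)+\sigma\|H(x)\|^n(x-c). \tag{2}$$

Here $DH$ is the Jacobian, $\operatorname{adj}$ is the adjugate, and $\sigma>0$ depends only on the box. The first term is the global Newton direction. The second term pushes *away* from the center. After division by $\|H\|^n$, the first term has divergence zero and the second has positive divergence. Volume therefore expands everywhere except at solutions, and no set of positive measure can be trapped anywhere else.

We prove the following results.

* Let $DF$ be Lipschitz on the box, and let the boundary condition (A2) below hold. From almost every starting point, all accumulation points of the flow $\dot x=V(x)$ solve (1). The same holds for a fixed-step iteration whose step size is small in terms of bounds on $F$ (Theorems 11 and 12).
* If $F$ is also semialgebraic or analytic, almost every trajectory has finite length and converges to one solution, even when solutions are degenerate or nonisolated.
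* For $n\ge3$, no locally Lipschitz autonomous rule of finite order gives a flow on the box that converges from every starting point for all such problems. This remains true for problems with a unique nondegenerate solution (Theorem 14).

The positive results hold for variational inequalities on polytopes with no boundary condition. To our knowledge, no autonomous local rule with this generality was known.

Proving almost everywhere convergence by means of an expanding density is Rantzer's idea [18]; see [19] for discrete time. The vanishing divergence of the first term is classical in degree theory. Our contribution is to combine these facts into one rule that works for the whole class.

Section 2 constructs $H$ and establishes the identities we need. Section 3 states the algorithm. Section 4 proves the convergence and impossibility theorems, and Section 5 gives examples.

## 2. Preliminaries

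Let $K=K_1\times\cdots\times K_m\subset R^n$ be a product of compact convex polytopes with nonempty interior. The case $m=1$ is allowed. Fix an interior point $c$, put $u=u(x)=x-c$, and write

$$K=\{x: a_i^Tu\le1,\ i=1,\dots,l\},$$

with one inequality for each facet. Norms are Euclidean, $|K|$ is the volume of $K$, and $[t]_+=\max\{t,0\}$.

**Definition 1.** A map is $LC^1$ on $K$ with bound $M$ if it is continuously differentiable on $K$, and $M$ bounds its norm, the norm of its Jacobian, and the Lipschitz constant of its Jacobian.

In this section $F$ is such a map. The letter $C$ and the $O$-notation denote constants that depend only on $K$, $c$, and $M$. The solution set of the variational inequality on $K$ is

$$Z=\{x\in K:(y-x)^TF(x)\ge0\ \text{ for all }y\in K\}.$$

We put $\Omega=\operatorname{int}K\setminus Z$.

### 2.1. A Residual with Prescribed Boundary Direction

Split $x=(x^1,\dots,x^m)$ and $F$ according to the factors of $K$. Following Brown and von Neumann [20] and Nash [21], but squaring the weights, define

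$$G^j(x)=\sum_{v\text{ vertex of }K_j}\big[(x^j-v)^TF^j(x)\big]_+^2\,(x^j-v). \tag{3}$$

For a box, viewed as a product of intervals, each sum has two terms.

**Lemma 2.** The map $G$ is $LC^1$ with bound $C$, and its zero set is $Z$. On the $i$th facet, $a_i^TG\ge0$.

*Proof.* The function $[t]_+^2$ has a Lipschitz derivative, which gives the first claim. A point lies in $Z$ exactly when all brackets in (3) vanish, and then $G=0$. Conversely, $F^TG$ is the sum of the cubes of these brackets, so $G=0$ makes them all vanish. Finally, $G(x)$ is a nonnegative combination of vectors $x-y$ with $y\in K$. Each satisfies $a_i^T(x-y)\ge0$ when $x$ lies on the $i$th facet. $\square$

Now set

$$w=\prod_{i=1}^l(1-a_i^Tu),\qquad \psi=\|G\|^2\|u\|^2-[-u^TG]_+^2,\qquad H=wG+\psi u. \tag{4}$$

By the Cauchy–Schwarz inequality, $\psi\ge0$. Equality holds exactly when $u=0$ or $G=-tu$ for some $t\ge0$.

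**Lemma 3.** The map $H$ is $LC^1$ with bound $C$, and its zero set is $Z$.

*Proof.* The smoothness claim follows from Lemma 2, and $G=0$ implies $H=0$.

Suppose that $H(x)=0$. If $x$ is interior, then $G=-(\psi/w)u$. This gives $\psi=0$ and hence $G=0$. If $x$ lies on the $i$th facet, then $w=0$ and $u\ne0$, so $\psi=0$. Thus $G=-tu$ with $t\ge0$. Lemma 2 gives $0\le a_i^TG=-t$, so again $G=0$. $\square$

### 2.2. The Newton Field

On $K\setminus Z$, define

$$N(x)=\frac{\operatorname{adj}(DH(x))\,H(x)}{\|H(x)\|^n}. \tag{5}$$

This field is locally Lipschitz. For $n=1$, the adjugate is $1$.

**Lemma 4.**

(i) $\operatorname{div}N=0$ almost everywhere in $\Omega$.

(ii) At every point of the $i$th facet outside $Z$, we have $a_i^TN=\|u\|^{-n}$.

*Proof.* (i) By Piola's identity [22, Section 8.1], each column of $\operatorname{adj}(DH)$ has divergence zero. The identity uses only the symmetry of second derivatives, so it holds almost everywhere for $LC^1$ maps. The field $Y(y)=y/\|y\|^n$ has divergence zero for $y\ne0$. Therefore

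$$\operatorname{div}N=\operatorname{tr}\big(\operatorname{adj}(DH)\,DY(H)\,DH\big)=\det(DH)\,(\operatorname{div}Y)(H)=0.$$

(ii) On the facet, $w=0$ and $\nabla w$ is a multiple of $a_i$. Hence $H=\psi u$ with $\psi>0$, and

$$DH=\psi I+u\nabla\psi^T+b\,a_i^T$$

for some vector $b$. We use the identity

$$a_i^T\operatorname{adj}(DH)H=-\det\begin{pmatrix}DH&H\\a_i^T&0\end{pmatrix}.$$

Row operations with the last row remove $ba_i^T$. Column operations with the last column remove $u\nabla\psi^T$. The value is thus $a_i^T\operatorname{adj}(\psi I)\psi u=\psi^n$. Dividing by $\|H\|^n=\psi^n\|u\|^n$ proves the claim. $\square$

We call $F$ *tame* if its restriction to $K$ is definable in an o-minimal expansion of the real field [23]. Semialgebraic maps are tame, as are maps that are real analytic in a neighborhood of $K$.

**Lemma 5.** If $F$ is tame, then $\int_\Omega\|N\|\,dx<\infty$.

*Proof.* For $n=1$ we have $\|N\|=1$, so assume $n\ge2$. Let $g=H/\|H\|:\Omega\to S^{n-1}$.

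At a given point, rotate the target coordinates so that $H=\|H\|e_n$. Then $\operatorname{adj}(DH)e_n$ is, up to sign, the vector product of $\nabla H_1,\dots,\nabla H_{n-1}$. Thus $\|N\|$ is the $(n-1)$-dimensional Jacobian of $g$. The coarea formula [24] gives

$$\int_\Omega\|N\|\,dx=\int_{S^{n-1}}\mathcal H^1\big(g^{-1}(\theta)\big)\,d\theta,$$

where $\mathcal H^1$ denotes length.

The map $g$ is definable. The set of $\theta$ whose fiber has dimension at least two therefore has dimension at most $n-2$, and is null in the sphere. Every other fiber meets almost every hyperplane in a finite set. By uniform finiteness in definable families, the sizes of these sets have a bound independent of $\theta$ and the hyperplane. Since $K$ is bounded, the Cauchy–Crofton formula bounds the lengths of these fibers uniformly. $\square$

## 3. A Memoryless Algorithm for NCPs

Let $V$ be given by (2), with

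$$\sigma=\tfrac12\Big(\max_{x\in K}\|x-c\|\Big)^{-n}.$$

For problem (1), we take $K=[0,R]^n$ and let $c$ be its center.

**Algorithm A**

*Step 1.* Choose $x_0\in K$ and $h>0$. Set $k=0$.

*Step 2.* Evaluate $F(x_k)$ and $DF(x_k)$, and form $H(x_k)$ and $DH(x_k)$. If $H(x_k)=0$, stop.

*Step 3.* Compute $d_k=V(x_k)$.

*Step 4.* Set $x_{k+1}=x_k+h\|H(x_k)\|^n d_k$, increase $k$ by one, and return to Step 2.

**Remark 6.** When $DH$ is nonsingular, the first term of $V$ is the Newton step multiplied by $\det DH$. The algorithm is also defined when $DH$ is singular. It stores no filter, radius, homotopy parameter, or starting point. If it stops, we regard the sequence as constant from then on.

**Assumptions**

(A1) $F$ is $LC^1$ on $K$ with bound $M$.

(A2) $K=[0,R]^n$, and for every $x\in K$ with $\max_i x_i=R$ there is $y\in[0,R)^n$ such that $(x-y)^TF(x)\ge0$.

We assume (A1) throughout. Assumption (A2) is an existence condition of Karamardian's type [25], and is used only to pass from $Z$ to (1). It holds with $y=0$ if $x^TF(x)\ge0$ on the upper faces. It also holds for every solvable monotone or pseudomonotone problem once $[0,R)^n$ contains a solution: take that solution as $y$.

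**Lemma 7.** Under (A2), every point of $Z$ solves (1).

*Proof.* Let $x\in Z$. Then $x$ minimizes $z\mapsto z^TF(x)$ on $K$. This linear function also has a minimizer in $[0,R)^n$, namely $x$ itself or the point $y$ of (A2). Hence $F(x)\ge0$. The minimum value is then zero, so $x^TF(x)=0$. $\square$

From now on, write

$$r=\|H\|,\qquad W=r^nV,\qquad T(x)=x+hW(x).$$

Thus $x_{k+1}=T(x_k)$, and $W=r^{2n}(\sigma u-N)$ outside $Z$. Both $V$ and $W$ are Lipschitz on $K$ with constant $C$. Since $r\le C$, formula (2) and the product rule give

$$\|V\|\le Cr,\qquad \|W\|\le Cr^{n+1},\qquad \|DW\|\le Cr^n, \tag{6}$$

where the last bound holds almost everywhere in $\Omega$.

**Lemma 8.** There is $h_1>0$, depending only on $K,c,M$, such that for $0<h\le h_1$ the map $T$ is injective, $T(K)\subset K$, and $T(\Omega)\subset\Omega$.

*Proof.* On the $i$th facet, Lemma 4(ii) gives

$$a_i^TW=r^{2n}\big(\sigma-\|u\|^{-n}\big)\le0$$

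outside $Z$. On $Z$ we have $W=0$.

Let $s_i(x)=1-a_i^Tu(x)$. Write $x\in K$ as a convex combination of vertices. The vertices outside the $i$th facet have total weight at most $Cs_i(x)$, so $x$ is within distance $Cs_i(x)$ of that facet. The Lipschitz bound on $W$ gives $a_i^TW(x)\le Cs_i(x)$. Consequently,

$$s_i(Tx)\ge(1-Ch)s_i(x).$$

For small $h$, the map $T$ therefore preserves both $K$ and its interior. It is injective when $h\operatorname{Lip}(W)<1$. Since it fixes $Z$ pointwise, it sends no other point into $Z$. $\square$

## 4. Global Convergence Property

We first show that each step expands the measure with density $\rho=r^{-2n}$ on $\Omega$. The factor $\|H\|^n$ in Step 4 is chosen so that the discretization error cannot overcome this expansion, however close the point is to $Z$.

**Lemma 9.** There is $h_0\in(0,h_1]$, depending only on $K,c,M$, such that for $0<h\le h_0$,

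$$\rho(Tx)\det DT(x)\ge\rho(x)+\frac{\sigma h}{2}\qquad\text{for almost every }x\in\Omega. \tag{7}$$

*Proof.* Write $r=r(x)$. By (6), for small $h$ the value of $\|H\|$ stays between $r/2$ and $2r$ on the segment from $x$ to $Tx$. On this segment,

$$\nabla\log\rho=-2n\,\frac{DH^TH}{\|H\|^2}$$

has Lipschitz constant at most $C/r^2$. Using $\|W\|\le Cr^{n+1}$, we obtain

$$\log\rho(Tx)-\log\rho(x)=h\,W^T\nabla\log\rho+O(h^2r^{2n}).$$

For small $h$, the last bound in (6) shows that, almost everywhere, $\det DT>0$ and

$$\log\det DT=h\operatorname{div}W+O(h^2r^{2n}).$$

By Lemma 4(i),

$$\operatorname{div}W+W^T\nabla\log\rho=\frac{\operatorname{div}(\rho W)}{\rho}=\frac{\operatorname{div}(\sigma u-N)}{\rho}=n\sigma r^{2n}.$$

Adding the two expansions and taking $h_0$ small gives

$$\log\frac{\rho(Tx)\det DT(x)}{\rho(x)}\ge(n\sigma-Ch)hr^{2n}\ge\frac{\sigma h}{2}r^{2n}.$$

Now use $e^t\ge1+t$ and $\rho r^{2n}=1$. $\square$

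**Lemma 10.** For $0<h\le h_0$ and every Borel function $f\ge0$ on $\Omega$,

$$\int_\Omega\sum_{k=1}^\infty h\,f(T^kx)\,dx\le\frac2\sigma\int_\Omega f\rho\,dx. \tag{8}$$

*Proof.* The map $T$ is Lipschitz and injective, and $T(\Omega)\subset\Omega$. A change of variables and (7) give

$$\int_\Omega f\rho\ \ge\ \int_\Omega(f\circ T)(\rho\circ T)\det DT\ \ge\ \int_\Omega(f\circ T)\rho+\frac{\sigma h}{2}\int_\Omega f\circ T.$$

Apply this inequality successively to $f,f\circ T,f\circ T^2,\dots$. For every $p$, it follows that

$$\int_\Omega f\rho\ge\frac{\sigma h}{2}\sum_{k=1}^p\int_\Omega f\circ T^k.$$

Monotone convergence completes the proof. $\square$

**Theorem 11.** Suppose that (A1) holds and $0<h\le h_0$. Then Algorithm A stays in $K$, and

$$\frac1{|K|}\int_K\sum_{k=1}^\infty\|H(x_k)\|^{2n}\,dx_0\le\frac2{\sigma h}. \tag{9}$$

For almost every $x_0\in K$, the following statements hold.

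(i) Every accumulation point of $\{x_k\}$ lies in $Z$. Under (A2), it solves the NCP.

(ii) If $F$ is tame, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a point of $Z$.

*Proof.* Lemma 8 gives feasibility. Starting points in $Z$ do not move, and the boundary of $K$ is null. Thus (9) follows from (8) with $f=r^{2n}$.

The series in (9) is therefore finite for almost every $x_0$, and then $H(x_k)\to0$. Lemmas 3 and 7 give (i).

For (ii), take $f=\|W\|$ in (8). Then $hf(x_k)=\|x_{k+1}-x_k\|$, and $f\rho=\|\sigma u-N\|$ is integrable by Lemma 5. Almost every sequence therefore has finite length. Its limit lies in $Z$ by (i). $\square$

For a uniformly random start, (9) bounds the expected number of indices $k\ge1$ with $\|H(x_k)\|\ge\epsilon$ by $2/(\sigma h\epsilon^{2n})$. This bound is exponential in $n$, and $h_0$ may be very small. We make no claim of practical efficiency; compare the exponential lower bounds for Brouwer fixed points in [26]. The dependence of $h_0$ on $M$ distinguishes our setting from that of [13]. In continuous time this dependence disappears.

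**Theorem 12.** Suppose that (A1) holds. Every solution of $\dot x=V(x)$ starting in $K$ remains in $K$ for all positive times. For almost every starting point, all its accumulation points lie in $Z$, and under (A2) they solve the NCP. If $F$ is tame, almost every trajectory has finite length and converges.

*Proof.* First consider $\dot y=W(y)$. Algorithm A is Euler's method for this Lipschitz equation. As $h\to0$, its polygons lie in $K$ and converge to the solution uniformly on bounded time intervals. Thus $y(t)\in K$ for all $t\ge0$.

Let $f\ge0$ be continuous on $K$. Apply Fatou's lemma to (8) on a bounded time interval, and then let the interval grow. This gives

$$\int_\Omega\int_0^\infty f(y(t))\,dt\,dy(0)\le\frac2\sigma\int_\Omega f\rho. \tag{10}$$

Points of $Z$ are rest points of both fields. For $y(0)\notin Z$, introduce the time $s=\int_0^t r(y(t'))^n\,dt'$. Then $x(s)=y(t)$ solves $dx/ds=V(x)$. By (6), $|d\log r/ds|\le C$. If $s$ remained bounded as $t\to\infty$, then $r$ would stay bounded away from zero, which would force $s\to\infty$. So $x(s)$ is defined in $K$ for all $s\ge0$.

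Taking $f=r^{2n}$ in (10), we find that

$$\int_0^\infty r(x(s))^n\,ds=\int_0^\infty r(y(t))^{2n}\,dt<\infty$$

for almost every start. The first integrand is nonnegative and Lipschitz in $s$, so it tends to zero. Lemmas 3 and 7 now apply. For tame $F$, take $f=\|W\|$ in (10) and use Lemma 5. Length is unchanged by the change of time. $\square$

For coercive problems, no bound on the solutions has to be known in advance.

**Corollary 13.** Let $F$ have a locally Lipschitz Jacobian on $R^n_+$, and suppose that $x^TF(x)\ge1$ for all $x\ge0$ of sufficiently large norm. There is an autonomous rule depending only on $x$, $F(x)$, and $DF(x)$, the same for all such $F$, whose trajectory from almost every point of $R^n_+$ is bounded and has only solutions of (1) as accumulation points.

*Proof.* Fix a smooth function $\chi:R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Let $\mathbf 1=(1,\dots,1)^T$ and

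$$\widetilde F=(1-\chi(x^TF))F+\chi(x^TF)\mathbf 1.$$

Where $\chi(x^TF)>0$, both $x^TF$ and $x^T\widetilde F$ are positive. Elsewhere $\widetilde F=F$. The two complementarity problems therefore have the same solutions.

Substitute $x_i=y_i/(1-y_i)$. The map $y\mapsto\widetilde F(x(y))$ equals $\mathbf 1$ near the upper faces of $[0,1]^n$. It extends to that box and satisfies (A1) and (A2). Its solution set is a compact subset of $[0,1)^n$ and corresponds to that of (1). By Lemma 4(ii), its flow points strictly inward on the upper faces. Apply Theorem 12 and transform back. The substitution preserves null sets. $\square$

We next show that exceptional starting points cannot be avoided. Let $K=[0,R]^n$, and write

$$j^pF(x)=(F(x),DF(x),\dots,D^pF(x)).$$

A *rule of order $p$* is a locally Lipschitz map $\mathcal V(x,j)$ with values in $R^n$, defined for $x\in K$ and all such tuples $j$. It assigns to $F$ the equation

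$$\dot x=\mathcal V(x,j^pF(x)). \tag{11}$$

Formula (2) is a rule of order one.

Let $\mathcal U$ be the class of $C^\infty$ maps $F$ on $K$ with exactly one zero $z$, where $z$ is interior and $F(x)=x-z$ near $z$ and near the boundary of $K$. These maps satisfy (A1) for some $M$ and satisfy (A2). Their only solution in $K$ is $z$.

**Theorem 14.** Let $n\ge3$ and $p\ge0$. There is no rule of order $p$ such that, for every $F\in\mathcal U$ and every starting point in $K$, the solution of (11) stays in $K$ and converges to $z$.

*Proof.* Suppose that $\mathcal V$ is such a rule. Let $E$ be the set of pairs $(x,j)$ for which $x$ is interior and the first entry of $j$ is nonzero. Projection onto that entry is a homotopy equivalence $E\to R^n\setminus\{0\}$.

*Step 1: $\mathcal V$ has no zero on $E$.* Given $(x,j)\in E$, choose an interior point $z\ne x$. We alter the map $y\mapsto y-z$ in a small ball about $x$ without creating zeros. First make it constant near $x$. Then change that constant radially along a path in $R^n\setminus\{0\}$ to the first entry of $j$. Finally, add the remaining Taylor terms with a cutoff of sufficiently small support. The result is a map $F\in\mathcal U$ with $j^pF(x)=j$. Since $x$ cannot be a rest point, $\mathcal V(x,j)\ne0$.

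*Step 2: $\mathcal V:E\to R^n\setminus\{0\}$ is a homotopy equivalence.* Fix an interior $z$ and put $F_0(x)=x-z$. Let $X_0$ be the corresponding field and $\varphi_t$ its flow. For $t>0$, the map $\varphi_t:K\to K$ has no fixed point other than $z$, since every orbit converges to $z$. By Brouwer degree theory, $\mathrm{id}-\varphi_t$ has degree one on a small sphere about $z$. Dividing by $t$ and letting $t\to0$ shows that $X_0$ has degree $\pm1$ there.

The map $x\mapsto(x,j^pF_0(x))$ from this sphere into $E$ is a homotopy equivalence. Its composition with $\mathcal V$ is $X_0$, which proves the claim.

*Step 3: a local modification.* Choose an interior point $b\ne z$, and put $e=X_0(b)\ne0$. Let $B_s$ be the closed ball of radius $s$ about $b$. Choose $\delta>0$ so that $B_{5\delta}\subset\operatorname{int}K\setminus\{z\}$ and $\|X_0-e\|\le\|e\|/10$ on $B_{5\delta}$.

We use the fact that $\pi_n(S^{n-1})\ne0$ for $n\ge3$ [27]. Make $F_0$ constant near $b$, and insert in a smaller ball a smooth nonvanishing representative of a nonzero class. This gives $F_1\in\mathcal U$, equal to $F_0$ outside $B_{\delta/2}$, with the following property: the map $S^n\to R^n\setminus\{0\}$ obtained by gluing $F_0|_{B_\delta}$ to $F_1|_{B_\delta}$ along the boundary is not null-homotopic.

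Let $X_1$ be the field assigned to $F_1$. By Step 2, the map obtained by gluing $X_0|_{B_\delta}$ to $X_1|_{B_\delta}$ is not null-homotopic either.

Define a Lipschitz field $X$ on $R^n$ that equals $X_1$ on $B_{4\delta}$, equals $e$ outside $B_{5\delta}$, and is a convex combination of $X_0$ and $e$ in between. Then

$$\|X-e\|\le\|e\|/10\qquad\text{outside }B_\delta. \tag{12}$$

Regard $X$ as a map from $S^n=R^n\cup\{\infty\}$ to $R^n\setminus\{0\}$. Both $X$ outside $B_\delta$ and $X_0$ inside $B_\delta$ take values in the same convex ball about $e$. Hence $X$ is homotopic to the glued map, and is not null-homotopic.

*Step 4: a trapped orbit.* Let $\xi_t$ be the flow of $X$. Suppose that no orbit visits $B_\delta$ at arbitrarily large times. By (12), every orbit then enters the open half-space

$$e^T(x-b)>5\delta\|e\|$$

and stays there. By continuity and compactness, the entry times are uniformly bounded for starting points in $B_{5\delta}$. Thus the total time that any orbit spends in $B_{5\delta}$ is uniformly bounded.

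Consider the classical secant homotopy

$$S_t(x)=\frac{\xi_t(x)-x}{t}\quad(t>0),\qquad S_0=X.$$

It has no zeros, because there are no rest points or periodic orbits. On each bounded time interval, it equals $e$ outside a fixed compact set. Moreover, $S_t\to e$ uniformly as $t\to\infty$. This makes $X$ null-homotopic, contrary to Step 3.

Some orbit therefore starts in $B_\delta$ and visits it at arbitrarily large times. By (12), each excursion from $B_\delta$ lasts at most $2\delta/(0.9\|e\|)$ and has length less than $3\delta$. The orbit stays in $B_{4\delta}$, so it is an orbit of $X_1$. It does not converge to $z$, which is a contradiction. $\square$

## 5. Examples

The following examples are analytical; no numerical experiments are reported.

**Example 15.** Let $n=1$ and

$$F(x)=\big((x-1)^2+0.01\big)(x-3).$$

The only solution of (1) is $x=3$. On $[0,2]$, the function $F$ is negative, and the Fischer–Burmeister residual satisfies $|F|\le\Phi\le2|F|$. Hence $\Phi(1)\le0.04$, while $\Phi(0)>1$ and $\Phi(2)>1$.

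The merit function therefore has a local minimizer in $(0,2)$ that is not a solution. For small smoothing parameters, the smooth part in [1, Remark 6] equals $\Phi$ near this point, so the regularity condition of [1] fails. On the other hand, (A2) holds with $R=4$. For small $h$, Algorithm A converges to $3$ from almost every point of $[0,4]$.

**Example 16.** The four-variable polynomial problem of [1, Example 12] has a degenerate solution. On $R^4_+$, its components satisfy

$$F_1\ge3x_1^2-6,\qquad F_2\ge x_2^2-2,\qquad F_3\ge2x_3-9,\qquad F_4\ge3x_4-3.$$

Thus $F_i>0$ whenever $x_i=5$. Assumption (A2) holds with $R=5$: obtain $y$ from $x$ by replacing each coordinate equal to $5$ by zero. For small $h$, Algorithm A converges to a solution from almost every point of $[0,5]^4$.

**Example 17.** Consider any finite game. Let $K$ be the product of the mixed strategy simplices, regarded as a polytope in its affine hull. Let $F^j$ be minus the gradient of player $j$'s payoff with respect to that player's strategy. Then $F$ is polynomial, and $Z$ is the set of Nash equilibria.

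The field (2) vanishes at every equilibrium. By Theorem 12, its trajectory converges to a single equilibrium from almost every mixed profile, even if the game is degenerate. For payoffs in $[0,1]$, Algorithm A has the same property with a step size that depends only on the numbers of players and strategies.

No equilibrium has to be known in advance, in contrast to the construction for nondegenerate games in [16, Theorem 6.1]. The dynamics are coupled, and Lyapunov stability is not asserted, so the result is consistent with [15–17].

**Example 18.** Let $\zeta$ be an excess demand function that is $LC^1$ on the closed price simplex and satisfies Walras' law $x^T\zeta(x)=0$. Let $F$ be the projection of $-\zeta$ onto the direction space of the simplex. Then $Z$ is the set of equilibrium prices, that is, the prices with $\zeta(x)\le0$.

Theorem 12 gives one autonomous price adjustment rule for all such economies. It approaches the equilibrium set from almost every initial price vector, using only the current prices, the current excess demand, and its Jacobian.
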